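\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}
\usepackage[colorlinks=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A short proof of the strong uniform convergence\\
of graph Laplacians on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $n$ independent points with a $\cC^2$ density on a compact submanifold of
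$\R^m$, and weight each pair by a kernel of bounded variation. Gu\'erin, Nguyen
and Tran proved that the associated graph Laplacian converges almost surely and
uniformly, at an explicit rate, to a weighted Laplace--Beltrami operator. We
give an elementary proof under the same hypotheses and with the same rate. The
kernel is sliced into indicators of balls. On a ball, the bias is given by a
Taylor expansion over the tangent plane, and the statistical error by a Chernoff
bound for finitely many functions. No Vapnik--Chervonenkis theory, Talagrand
inequality or geodesic distance is used. The deviation inequality and the $k$NN
theorem of the same authors follow in a few lines.
\end{abstract}

\noindent\textit{MSC2020 subject classifications:} 60F15, 05C81, 62G05.

\medskip
\noindent\textit{Key words and phrases:} graph Laplacian, Laplace--Beltrami
operator, bounded variation, Chernoff bound, bracketing, nearest neighbors.

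\section{Introduction}

Let $\cM\subset\R^m$ be a smooth compact submanifold of dimension $d\ge1$,
without boundary, with the induced metric and its volume measure $\mu$. The
points $X_1,X_2,\dots$ are drawn independently from a probability measure
$P=p\,\mu$, where $p\in\cC^2(\cM)$ is allowed to vanish. Writing $|\cdot|$ for
the Euclidean norm, the graph Laplacian with kernel $K$ and bandwidth $h>0$ is
\[
 \cA_{h,n}f(x):=\frac1{nh^{d+2}}\sum_{i=1}^n
 K\Big(\frac{|X_i-x|}{h}\Big)\big(f(X_i)-f(x)\big),\qquad x\in\cM .
\]
It is to be compared with $\cA:=c_0L$, where
\[
 Lf:=\langle\nabla_\cM p,\nabla_\cM f\rangle+\tfrac12\,p\,\Delta_\cM f,
 \qquad c_0:=\omega_d\int_0^\infty K(a)\,a^{d+1}\dd a,
\]
and $\omega_d$ is the volume of the unit ball of $\R^d$. The kernel may have
jumps and unbounded support.

\begin{assump}\label{hyp:K}
The function $K:\R_+\to\R_+$ has bounded variation and tends to $0$ at infinity.
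Its total variation $H(a)$ on $[0,a]$ satisfies
$\int_0^\infty a^{d+3}\dd H(a)<\infty$.
\end{assump}

The purpose of this note is to give a short proof of the following result of
Gu\'erin, Nguyen and Tran \cite[Th.~1.1]{GNT}.

\begin{theorem}[Main theorem]\label{th:main}
Let $p\in\cC^2(\cM)$, let $K$ satisfy Assumption~\ref{hyp:K}, and let $h_n>0$
satisfy
\begin{equation}\label{hyp:h}
 h_n\to0\qquad\text{and}\qquad\frac{\log h_n^{-1}}{nh_n^{d+2}}\to0 .
\end{equation}
Almost surely, every $f\in\cC^3(\cM)$ satisfies
\begin{equation}\label{eq:rate}
 \sup_{x\in\cM}\big|\cA_{h_n,n}f(x)-\cA f(x)\big|
 =O\Bigg(\sqrt{\frac{\log h_n^{-1}}{nh_n^{d+2}}}+h_n\Bigg).
\end{equation}
\end{theorem}

Uniform convergence for the Gaussian kernel goes back to Gin\'e and Koltchinskii
\cite{GK}, and pointwise results for smooth kernels are in Hein, Audibert and
von Luxburg \cite{HAL}. The only earlier proof of Theorem~\ref{th:main} that we
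know is that of \cite{GNT}. It treats the bias through an auxiliary operator
built on the geodesic distance, which is compared both with $\cA$ and with the
mean of $\cA_{h,n}$. For the statistical error it combines a theorem of Nolan
and Pollard on Vapnik--Chervonenkis classes, a moment bound of Gin\'e and
Guillou applied to three families of functions, and Talagrand's inequality. The
proof below uses calculus, Markov's inequality and the Borel--Cantelli lemma.

Each of its devices has a precedent. Ting, Huang and Jordan \cite{THJ} write a
compactly supported kernel of bounded variation as a mixture of indicators, and
obtain convergence at the sample points from Bernstein's inequality; see
\cite{WW} for a related approach to density estimation. Calder
\cite[Th.~5]{Cal} handles all $\cC^3$ functions at once by applying Bernstein's
inequality to the local moments of order at most two. He works at the sample
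points of a flat torus with a smooth kernel, and a similar Taylor reduction is
used in \cite{GNT}. For kernels that are supported and Lipschitz on $[0,1]$,
Calder and Garc\'ia Trillos \cite{CGT} prove consistency on manifolds by
Bernstein's inequality, and with Lewicka \cite[Sec.~3]{CGL} they count sample
points in thin annuli to obtain estimates at every point of $\cM$. Tangent plane
coordinates are used by Coifman and Lafon \cite{CL}, and bracketing is a
classical way to prove uniform laws of large numbers \cite[Sec.~2.4]{VW}.

The simplification comes from carrying out both the geometric and the
probabilistic estimates on balls, for all radii at once, before any kernel is
introduced. The errors grow at most like the power $d+3$ of the radius, which is
the power that Assumption~\ref{hyp:K} integrates. The jumps and the tail of $K$
therefore need no separate treatment.

The argument is non-asymptotic, and it also recovers \cite[Cor.~1.2]{GNT}. Let
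$\cF$ be the set of $\cC^3$ functions on $\R^m$ whose derivatives of orders $0$
to $3$ have operator norm at most $1$ everywhere. A partition of unity extends
any $f\in\cC^3(\cM)$ to a multiple of an element of $\cF$, with a factor
controlled by the $\cC^3$ norm of $f$. It is thus enough to consider $f\in\cF$
throughout.

\begin{corollary}\label{cor:dev}
In the setting of Theorem~\ref{th:main}, there is a constant $C'$ with the
following property. If $h_n\le\delta\le1$ and
$nh_n^{d+2}\delta^2\ge\log h_n^{-1}$, then
\[
 \sup_{f\in\cF}\,\sup_{x\in\cM}\big|\cA_{h_n,n}f(x)-\cA f(x)\big|\le C'\delta
\]
outside an event of probability at most $\exp(-nh_n^{d+2}\delta^2)$.
\end{corollary}

Our estimate is moreover uniform in the bandwidth, which may therefore depend on
$x$ and on the sample. Let $R_{n,k}(x)$ be the $k$-th smallest of the distances
$|X_i-x|$, $i\le n$. The directed $k$NN Laplacian $\cA_n^{\rm kNN}f(x)$ is
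$\cA_{h,n}f(x)$ with $K=\ind_{[0,1]}$ and $h=R_{n,k_n}(x)$. The next statement
is \cite[Th.~1.3]{GNT}, whose original proof also calls on a theorem of Cheng
and Wu \cite{CW}.

\begin{theorem}\label{th:knn}
Let $p\in\cC^2(\cM)$ be positive, let $K=\ind_{[0,1]}$, and suppose that
$h_n:=(k_n/n)^{1/d}$ satisfies \eqref{hyp:h}. Almost surely, \eqref{eq:rate}
holds for every $f\in\cC^3(\cM)$ with $\cA_n^{\rm kNN}$ in place of
$\cA_{h_n,n}$.
\end{theorem}

Section~\ref{sec:outline} states the two estimates on balls. The deterministic
one is proved in Sections~\ref{sec:geom} and~\ref{sec:bias}.
Section~\ref{sec:random} proves the probabilistic one and deduces
Theorem~\ref{th:main} and Corollary~\ref{cor:dev}. Section~\ref{sec:knn} is
devoted to Theorem~\ref{th:knn}.

\begin{notation}
A \emph{ball} with center $x\in\cM$ and radius $r\ge0$ is either of the sets
$\{y\in\cM:|y-x|<r\}$ and $\{y\in\cM:|y-x|\le r\}$. We write
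$P_n=\frac1n\sum_{i\le n}\delta_{X_i}$, and $Qu=\int u\dd Q$ for a signed measure
$Q$. The constant $C$ may change from line to line. It depends only on $\cM$ and
$p$, and from Section~\ref{sec:step3} on also on $K$.
\end{notation}

\section{Outline of the proof of Theorem~\ref{th:main}}\label{sec:outline}

We study the quantity $\int_B(f-f(x))\dd P_n$ for a ball $B$ centered at $x$.
The first proposition gives its mean, together with the volume of $B$.

\begin{proposition}[Bias]\label{prop:bias}
For every ball $B$ with center $x$ and radius $r\ge0$, and every $f\in\cF$,
\begin{align}
 \big|\mu(B)-\omega_dr^d\big|&\le Cr^{d+2},\label{eq:vol}\\
 \Big|\int_B\big(f-f(x)\big)\dd P-\frac{\omega_d}{d+2}\,r^{d+2}Lf(x)\Big|
 &\le Cr^{d+3}.\label{eq:bias}
\end{align}
\end{proposition}

The second bounds its deviation from the mean. The parameter $\theta$ will be of
order $(\log n)/n$.

\begin{proposition}[Statistical error]\label{prop:stat}
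For $n\ge1$ and $0<\theta\le1$, there is an event $E_{n,\theta}$ of probability
at least $1-C\theta^{-3(m+1)}e^{-n\theta}$ on which
\begin{equation}\label{eq:stat}
 \Big|\int_B\big(f-f(x)\big)\dd(P_n-P)\Big|
 \le C\big(s\sqrt{\theta s^d}+s^{d+3}\big)
\end{equation}
for all $s\ge\theta^{1/d}$, all $x\in\cM$, all balls $B$ with center $x$ and
radius at most $s$, and all $f\in\cF$.
\end{proposition}

Theorem~\ref{th:main} is obtained by integrating \eqref{eq:bias} and
\eqref{eq:stat} over the level sets of the kernel.

\section{Geometric background}\label{sec:geom}

We use the standard description of $\cM$ as a graph over its tangent planes. Let
$\pi_x$ be the orthogonal projection onto $T_x\cM$. The map
$(x,y)\mapsto(x,\pi_x(y-x))$ from $\cM\times\cM$ to $T\cM$ sends the diagonal
bijectively onto the zero section, and its differential is invertible along the
diagonal. By the inverse function theorem and compactness, it is a
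diffeomorphism between neighborhoods of these two sets. Choose $r_0>0$ such that
the neighborhoods contain $\{|y-x|\le r_0\}$ and $\{|v|\le r_0\}$. The inverse
map gives parameterizations
\[
 \phi_x(v)=x+v+N_x(v),\qquad v\in T_x\cM,\quad |v|\le r_0,\quad
 N_x(v)\perp T_x\cM,
\]
and the image of $\phi_x$ contains all points of $\cM$ within distance $r_0$ of
$x$. We have $N_x(0)=0$ and $N_x'(0)=0$. By compactness, the derivatives of
$N_x$ up to order three are bounded uniformly in $x$.

Identify $T_x\cM$ isometrically with $\R^d$, and write $\hat u=u\circ\phi_x$.
The metric in these coordinates is $I+N_x'(v)^{\top}N_x'(v)=I+O(|v|^2)$. Hence
$\mu$ has density $1+O(|v|^2)$, uniformly in $x$. At $v=0$ the metric is $I$ and
its first derivatives vanish, so that
\begin{equation}\label{eq:L}
 Lf(x)=\nabla\hat p(0)\cdot\nabla\hat f(0)+\tfrac12\,\hat p(0)\,\Delta\hat f(0).
\end{equation}

\begin{lemma}\label{lem:flat}
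If $B$ is a ball with center $x$ and radius $r\le r_0$, and $u$ is bounded and
measurable, then
\[
 \Big|\int_Bu\dd\mu-\int_{|v|\le r}\hat u(v)\dd v\Big|
 \le Cr^{d+2}\sup_{|v|\le r}|\hat u(v)| .
\]
\end{lemma}

\begin{proof}
By Pythagoras' theorem, $|v|^2\le|\phi_x(v)-x|^2\le|v|^2(1+C|v|^2)$. So
$\phi_x^{-1}(B)$ is contained in $\{|v|\le r\}$ and contains
$\{|v|<r(1+Cr^2)^{-1/2}\}$. The volumes of these two discs differ by at most
$Cr^{d+2}$, and on them the density of $\mu$ differs from $1$ by at most $Cr^2$.
\end{proof}

\section{Approximation of $\cA$ by averages over balls}\label{sec:bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
The left-hand sides of \eqref{eq:vol} and \eqref{eq:bias} are at most $C(1+r^d)$
and $C(1+r^{d+2})$, which settles the case $r>r_0$. Let $r\le r_0$.
Lemma~\ref{lem:flat} with $u=1$ is \eqref{eq:vol}. For $u=(f-f(x))\,p$, expand
$\hat f$ to second order and $\hat p$ to first order. Uniformly in $x$ and
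$f\in\cF$,
\[
 \hat u(v)=\hat p(0)\,\nabla\hat f(0)\cdot v
 +\big(\nabla\hat p(0)\cdot v\big)\big(\nabla\hat f(0)\cdot v\big)
 +\tfrac12\,\hat p(0)\,\hat f''(0)(v,v)+O(|v|^3).
\]
On $\{|v|\le r\}$, the integral of $v_i$ is zero and that of $v_iv_j$ is
$\frac{\omega_d}{d+2}r^{d+2}\ind_{i=j}$. By \eqref{eq:L}, the integral of
$\hat u$ is therefore $\frac{\omega_d}{d+2}r^{d+2}Lf(x)+O(r^{d+3})$. Since
$|\hat u|\le Cr$ on this disc, Lemma~\ref{lem:flat} gives \eqref{eq:bias}.
\end{proof}

\section{Approximation by random operators}\label{sec:random}

Steps I and II prove Proposition~\ref{prop:stat}, and Step III proves
Theorem~\ref{th:main}.

\subsection{Step I: a finite family of functions}

Put $\varepsilon=\theta^3$ and $D=1+\max_{x,y\in\cM}|x-y|$. Cut $\R^m$ into
cubes of diameter $\varepsilon$, and pick a point of $\cM$ in each cube that
meets $\cM$. This gives a set $Z$ of at most $C\varepsilon^{-m}$ points. A
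\emph{grid ball} is an open ball $G$ with center $z\in Z$ and radius
$\rho\in\{\varepsilon,2\varepsilon,\dots\}$, where $\rho\le D+2$. To it we attach
the monomials
\[
 \psi_{G,\alpha}(y)=\ind_G(y)\Big(\frac{y-z}{\rho}\Big)^{\alpha},
\]
where $\alpha$ runs over the multi-indices of order $0$, $1$ and $2$. There are
at most $C\theta^{-3(m+1)}$ such functions, and $|\psi_{G,\alpha}|\le\ind_G$.
Let $E_{n,\theta}$ be the event that all of them satisfy
\begin{equation}\label{eq:event}
 |(P_n-P)\psi_{G,\alpha}|\le2\sqrt{\theta\,(\theta+P(G))}.
\end{equation}
Each of these inequalities fails with probability at most $2e^{-n\theta}$, by
the Chernoff bound of Lemma~\ref{lem:chernoff}. A union bound shows that
$E_{n,\theta}$ has the required probability.

\subsection{Step II: all balls and all test functions}

Assume that $E_{n,\theta}$ holds. Let $f\in\cF$ and $s\ge\theta^{1/d}$, and let
$B$ have center $x$ and radius $r\le s$. We may suppose that $s\le D$, because
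every ball of radius at least $D$ equals $\cM$ and the right-hand side of
\eqref{eq:stat} increases with $s$. From $\theta\le\min(1,s)$ we get
$\varepsilon\le\min(s,s^3)$.

Choose $z\in Z$ with $|z-x|\le\varepsilon$, and put
$j=\lfloor r/\varepsilon\rfloor$. Let $G^-$ and $G^+$ be the open balls with
center $z$ and radii $\max(j-1,0)\,\varepsilon$ and $(j+2)\,\varepsilon$. They
are grid balls, except that $G^-$ may be empty. Their radii are at most $3s$ and
differ by at most $3\varepsilon$. The triangle inequality and \eqref{eq:vol} give
\begin{equation}\label{eq:shell}
 \begin{gathered}
 G^-\subset B\subset G^+,\qquad P(G^+)\le Cs^d,\\
 P(G^+\setminus G^-)\le C(\varepsilon s^{d-1}+s^{d+2})\le Cs^{d+2}.
 \end{gathered}
\end{equation}

Let $q(y)=f'(z)(y-z)+\frac12f''(z)(y-z,y-z)$. For $y\in G^+$ we have
$|f(y)-f(x)|\le4s$, and Taylor's formula at $z$ gives
$|f(y)-f(x)-q(y)|\le\varepsilon+(3s)^3/6\le6s^3$. Consequently the functions
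$g=\ind_B\,(f-f(x))$ and $u=\ind_{G^+}\,q$ satisfy
\[
 |g-u|\le w:=6s^3\,\ind_{G^+}+4s\,(\ind_{G^+}-\ind_{G^-}),
\]
and therefore
\[
 |(P_n-P)g|\le|(P_n-P)u|+P_nw+Pw\le|(P_n-P)u|+|(P_n-P)w|+2Pw .
\]
By \eqref{eq:shell}, $Pw\le Cs^{d+3}$. Both $u$ and $w$ are linear combinations
of the functions $\psi_{G^\pm,\alpha}$, with coefficients bounded by $Cs$ since
$s\le D$. As $\theta+P(G^\pm)\le Cs^d$, \eqref{eq:event} bounds the two other
terms by $Cs\sqrt{\theta s^d}$. This proves Proposition~\ref{prop:stat}.\qed

\subsection{Step III: conclusion}\label{sec:step3}

We claim that, on $E_{n,\theta}$,
\begin{equation}\label{eq:master}
 \sup_{f\in\cF}\,\sup_{x\in\cM}\big|\cA_{h,n}f(x)-\cA f(x)\big|
 \le C\Big(\sqrt{\theta/h^{d+2}}+h\Big)\qquad\text{for all }h\ge\theta^{1/d}.
\end{equation}

Write $K=K_1-K_2$, with $K_1=H(\infty)-H$ and $K_2=K_1-K$. Both functions are
non-increasing, since $|K(b)-K(a)|\le H(b)-H(a)$ for $a\le b$. Both vanish at
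infinity, so $0\le K_2\le K_1$. By Fubini's theorem,
$(d+3)\int_0^\infty K_1(a)a^{d+2}\dd a=\int_0^\infty a^{d+3}\dd H(a)$. Since
$\cA_{h,n}$ and $\cA$ are linear in $K$, it suffices to prove \eqref{eq:master}
for a non-increasing $K\ge0$ with $\int_0^\infty K(a)a^{d+2}\dd a<\infty$.

For $0<t<K(0)$, the set $\{K>t\}$ is then a bounded interval $[0,a_t)$ or
$[0,a_t]$. Thus $B_t=\{y\in\cM:K(|y-x|/h)>t\}$ is a ball with center $x$ and
radius $ha_t$. For every $y\in\cM$ and $\ell\ge1$,
\[
 K\Big(\frac{|y-x|}h\Big)=\int_0^{K(0)}\ind_{B_t}(y)\dd t,\qquad
 \int_0^{K(0)}a_t^{\ell}\dd t=\ell\int_0^\infty K(a)a^{\ell-1}\dd a .
\]
These identities, with $\ell=d+2$, show that $\cA_{h,n}f(x)-\cA f(x)$ equals
\[
 \frac1{h^{d+2}}\int_0^{K(0)}\bigg[\int_{B_t}\big(f-f(x)\big)\dd P_n
 -\frac{\omega_d}{d+2}(ha_t)^{d+2}Lf(x)\bigg]\dd t .
\]
By \eqref{eq:bias}, and by \eqref{eq:stat} with $s=h(1+a_t)$, the bracket is at
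most
\[
 C(1+a_t)^{d+3}\big(h\sqrt{\theta h^d}+h^{d+3}\big)
\]
in absolute value. The case $\ell=d+3$ shows that $(1+a_t)^{d+3}$ is integrable
on $(0,K(0))$, and \eqref{eq:master} follows.

Now take $\theta_n=(3m+5)(\log n)/n$. For large $n$ we have
$1/n\le\theta_n\le1$, so $E_{n,\theta_n}$ fails with probability at most
$Cn^{-2}$. By the Borel--Cantelli lemma, almost surely $E_{n,\theta_n}$ holds for
all large $n$. Finally, the inequality $\log(nh_n^{d+4})\le nh_n^{d+4}$ can be
rewritten as
\begin{equation}\label{eq:log}
 \frac{\log n}{nh_n^{d+2}}\le(d+4)\,\frac{\log h_n^{-1}}{nh_n^{d+2}}+h_n^2 .
\end{equation}
With \eqref{hyp:h}, this gives $\theta_n/h_n^{d+2}\to0$, so that
$h_n\ge\theta_n^{1/d}$ for large $n$. Inserting \eqref{eq:log} in
\eqref{eq:master} yields \eqref{eq:rate} for all $f\in\cF$ simultaneously, and
hence for all $f\in\cC^3(\cM)$. The proof of Theorem~\ref{th:main} is
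complete.\qed

\begin{remark}
The exceptional null set depends neither on $K$ nor on $(h_n)$. In
\cite[Sec.~5.4]{GNT}, the replacement of $\log n$ by $\log h_n^{-1}$ is
attributed to $\log h_n^{-1}=O(\log n)$. A bound in the other direction is
needed at that point, and \eqref{eq:log} supplies it.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:dev}}

Write $h=h_n$ and $\tau=nh^{d+2}\delta^2$, so that $e^{-\tau}\le h$. Put
$b=3(m+1)(d+4)$ and $\theta=(b+2)h^{d+2}\delta^2\ge h^{d+4}$. If $h$ is at most a
suitable constant $h_0>0$, then $\theta\le h^d\le1$, and $E_{n,\theta}$ fails with
probability at most
\[
 Ch^{-b}e^{-(b+2)\tau}\le Che^{-\tau}\le e^{-\tau}.
\]
On $E_{n,\theta}$, \eqref{eq:master} bounds the error by $C\delta$. If $h>h_0$,
the error is bounded by a deterministic constant while $\delta>h_0$, so it is
enough to enlarge $C'$.\qed

\section{Convergence of $k$NN Laplacians}\label{sec:knn}

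\begin{proof}[Proof of Theorem~\ref{th:knn}]
As in Step III, almost surely $E_{n,\theta_n}$ holds for all large $n$, and
$\theta_n=o(h_n^d)$. Fix $a>0$, and let $B$ be the closed ball with center $x$
and radius $s=ah_n$. For large $n$, \eqref{eq:shell} and \eqref{eq:event} with
$\alpha=0$ give
\[
 |P_n(B)-P(B)|\le C\big(\sqrt{\theta_ns^d}+s^{d+2}\big)=o(h_n^d).
\]
By \eqref{eq:vol} and the uniform continuity of $p$, the number of sample points
in $B$ is thus $(\omega_da^dp(x)+o(1))\,k_n$, uniformly in $x$. Apply this to two
values $a_-,a_+>0$ with $\omega_da_-^d\max p<1<\omega_da_+^d\min p$. For large
$n$, we obtain
\[
 \theta_n^{1/d}\le a_-h_n\le R_{n,k_n}(x)\le a_+h_n\qquad\text{for all }x\in\cM .
\]
The theorem follows from \eqref{eq:master} with $h=R_{n,k_n}(x)$, together with
\eqref{eq:log}.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{Cal} J.~Calder. The game theoretic $p$-Laplacian and semi-supervised
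learning with few labels. \emph{Nonlinearity} 32 (2019). arXiv:1711.10144.

\bibitem{CGT} J.~Calder and N.~Garc\'ia Trillos. Improved spectral convergence
rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs.
\emph{Appl. Comput. Harmon. Anal.} 60 (2022). arXiv:1910.13476.

\bibitem{CGL} J.~Calder, N.~Garc\'ia Trillos and M.~Lewicka. Lipschitz regularity
of graph Laplacians on random data clouds. \emph{SIAM J. Math. Anal.} 54 (2022).
arXiv:2007.06679.

\bibitem{CW} X.~Cheng and H.-T.~Wu. Convergence of graph Laplacian with kNN
self-tuned kernels. \emph{Inf. Inference} 11 (2022). arXiv:2011.01479.

\bibitem{CL} R.~R.~Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput.
Harmon. Anal.} 21 (2006), 5--30.

\bibitem{GK} E.~Gin\'e and V.~Koltchinskii. Empirical graph Laplacian
approximation of Laplace--Beltrami operators: large sample results. In
\emph{High Dimensional Probability}, IMS Lecture Notes Monogr. Ser. 51 (2006).
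arXiv:math/0612777.

\bibitem{GNT} H.~Gu\'erin, D.-T.~Nguyen and V.~C.~Tran. Strong uniform
convergence of Laplacians of random geometric and directed kNN graphs on compact
manifolds. arXiv:2212.10287 (2022).

\bibitem{HAL} M.~Hein, J.-Y.~Audibert and U.~von Luxburg. Graph Laplacians and
their convergence on random neighborhood graphs. \emph{J. Mach. Learn. Res.} 8
(2007), 1325--1368.

\bibitem{THJ} D.~Ting, L.~Huang and M.~I.~Jordan. An analysis of the convergence
of graph Laplacians. In \emph{Proceedings of ICML} (2010). arXiv:1101.5435.

\bibitem{VW} A.~W.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.

\bibitem{WW} H.-T.~Wu and N.~Wu. Strong uniform consistency with rates for kernel
density estimators with general kernels on manifolds. arXiv:2007.06408 (2020).

\end{thebibliography}
}

\appendix
\section{A concentration inequality}

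For completeness we prove the classical Chernoff--Bernstein bound used in
Step~I.

\begin{lemma}\label{lem:chernoff}
Let $G\subset\cM$ and $\psi:\cM\to\R$ be measurable, with $|\psi|\le\ind_G$. For
$\theta>0$ and $V=\theta+P(G)$,
\[
 \mathbb{P}\big(|(P_n-P)\psi|>2\sqrt{\theta V}\big)\le2e^{-n\theta}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt{\theta/V}\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
$Pe^{\lambda\psi}\le1+\lambda P\psi+\lambda^2V\le e^{\lambda P\psi+\theta}$. By
independence, $\mathbb{E}\,e^{n\lambda(P_n-P)\psi}\le e^{n\theta}$. As
$2\lambda\sqrt{\theta V}=2\theta$, Markov's inequality gives
$\mathbb{P}\big((P_n-P)\psi>2\sqrt{\theta V}\big)\le e^{-n\theta}$. The same
bound holds for $-\psi$.
\end{proof}

\end{document}
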